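# A Learner-Oblivious Reduction for Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a training set can be reweighted and relabeled, with no knowledge of the learner, so that whatever the learner returns is fair. We show that this is possible if the weights are random. Our reduction draws one uniform number per protected group and makes a single call to a cost-sensitive learner. For every classifier family with group-specific intercepts, the resulting randomized classifier satisfies demographic parity exactly on the training distribution. With $K$ groups and best unconstrained error $\eta$, its error exceeds the amount forced by unequal base rates by at most $\min\{(K+1)\eta,\sqrt\eta\}$. We prove that the order of this bound is optimal among all randomized schemes that assign costs to examples, and that for $K\ge3$ so is the constant $K+1$. We also determine which linear combinations of true and false positive rates can be equalized in this way. Equality of opportunity and equalized odds cannot be achieved.

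## 1. Introduction

The institution that holds a data set is often not the one that trains a model on it. A statistical agency or a credit bureau may supply the same records to many users, each of whom chooses a learning method that the supplier never sees. A supplier who wants the resulting decisions to be fair can act only on the data.

We study this problem for binary classification, when the supplier may change weights and labels but must leave the features alone. Earlier methods of this kind fall into two groups.

Methods in the first group never consult the learner. Some remove the dependence between the label and the protected attribute in the data (Kamiran & Calders, 2012; Xiong et al., 2024), which need not remove it from the trained classifier. Others construct a distribution whose *Bayes-optimal* classifier is fair (Zeng et al., 2024). That guarantee does not extend to a learner whose family misses the Bayes-optimal classifier.

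Methods in the second group retrain the learner and adjust the weights in response (Agarwal et al., 2018; Jiang & Nachum, 2020). The reduction of Agarwal et al. finds the most accurate fair mixture over any family, but it must observe each classifier before choosing the next costs. They motivate this interaction by noting that one transformed data set, intended for all learners, tends in practice to leave large disparities. They also allow their output to be randomized. This suggests a question that we have not seen asked: *what can one transformed data set guarantee if it, too, is random?*

We show that it can guarantee exact demographic parity. It suffices to draw the relative cost of false positives and false negatives in each group uniformly from a suitable interval. The same distribution works for every family that can shift its decision threshold separately in each group. The family may be badly misspecified, and its other parameters may be shared among the groups in any way. We then determine the cost in accuracy, with lower bounds that allow arbitrary, correlated, per-example weights of either sign.

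Averaging over a uniform cost ratio is a familiar idea. It yields the Brier score (Schervish, 1989), and the Probing reduction of Langford & Zadrozny (2005), the closest precursor of our algorithm, uses it to estimate class probabilities. For a Bayes-optimal learner it gives probability matching, which plainly preserves base rates. Our point is that base rates are preserved exactly even when the learner is far from Bayes-optimal. This is a counterpart, for hard decisions and arbitrary families, of the fact that logistic regression with group intercepts matches each group's mean label. The proof is an envelope argument (cf. Milgrom & Segal, 2002).

Other pre-processing methods change the features or their distribution (Feldman et al., 2015; Calmon et al., 2017; Sharma et al., 2025; Sohn et al., 2026), and post-processing needs access to the trained model (Hardt et al., 2016). Both lie outside our setting.

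Section 2 sets up the problem. Section 3 gives the reduction and its guarantees, and Section 4 gives the lower bounds. All proofs are in the appendices.

## 2. Problem Formulation

We are given examples $(X_i,A_i,Y_i)$, $i=1,\dots,n$, with features $X_i$, a protected attribute $A_i\in\mathcal A=\{1,\dots,K\}$, and a label $Y_i\in\{0,1\}$. Probabilities involving $(X,A,Y)$ refer to the empirical distribution unless we say otherwise. Group $a$ has mass $p_a=\mathbb P[A=a]$ and *base rate* $b_a=\mathbb P[Y=1\mid A=a]$. We assume that both labels occur in every group.

A learner chooses from a family $\mathcal H$ of classifiers with values in $\{0,1\}$. We write
$$\operatorname{err}(h)=\mathbb P[h(X)\ne Y],\qquad \eta=\min_{h\in\mathcal H}\operatorname{err}(h).$$
As in Agarwal et al. (2018), a *randomized classifier* is a distribution $Q$ over $\mathcal H$, and its error and rates are averages over $h\sim Q$.

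### 2.1. Fairness Definitions

**Definition 1 (Demographic parity, DP).** The *selection rate* of group $a$ is $\mu_a(h)=\mathbb E[h(X)\mid A=a]$. We say that $Q$ satisfies DP if $\mu_a(Q)$ is the same for all $a$.

We write $Q^\star_{\mathcal H}$ for a most accurate distribution over $\mathcal H$ that satisfies DP.

**Definition 2 (Linear odds criteria).** Let $\mathrm{TPR}_a$ and $\mathrm{FPR}_a$ be the true and false positive rates in group $a$. For $(\alpha_0,\alpha_1)\neq(0,0)$, we say that $Q$ satisfies the *$(\alpha_0,\alpha_1)$ criterion* if $\alpha_0\mathrm{FPR}_a(Q)+\alpha_1\mathrm{TPR}_a(Q)$ is the same for all $a$.

Equality of opportunity is the $(0,1)$ criterion. Equalized odds (EO) requires all of these criteria at once (Hardt et al., 2016).

### 2.2. Oblivious Pre-processing

**Definition 3 (Pre-processor).** A *pre-processor* is a random vector $w\in\mathbb R^n$ whose distribution may depend on the data but not on $\mathcal H$. Given $w$, the learner returns
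$$h_w\in\arg\min_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n w_i\,\mathbf 1\{h(X_i)\ne Y_i\}.\tag{1}$$
We denote the distribution of $h_w$ by $Q_{\mathcal H}$. Guarantees must hold for every measurable way of breaking ties.

A negative $w_i$ is implemented by flipping the label and using the weight $|w_i|$. The definition therefore covers reweighting, relabeling, resampling, and every cost-sensitive problem on the given examples. It also covers releasing several data sets and mixing the resulting models in proportions fixed in advance.

Some condition on $\mathcal H$ is necessary (Theorem 5). We use the following one.

**Definition 4 (Group intercepts).** To *override* a classifier on group $a$ is to replace its predictions on that group by all zeros or all ones. A family *has group intercepts* if, on the training examples, it is closed under overriding.

This holds for every family of the form $\mathbf 1\{f(X)+\theta_A>0\}$ with $f\in\mathcal F$ and $\theta\in\mathbb R^K$, whatever $\mathcal F$ is. Linear rules and additive tree ensembles of unrestricted length are examples, provided that $X$ contains a one-hot encoding of $A$. Such classifiers use $A$ at test time. Section 3.3 weakens the condition for two groups.

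## 3. Oblivious Approach

We solve a slightly more general problem. The supplier chooses target selection rates $r_a\in(0,1)$ and wants every learner to meet them. Any classifier with these rates has error at least
$$\Gamma=\sum_a p_a\,|r_a-b_a|,$$
because the error within a group is at least the gap between its selection rate and its base rate (cf. Zhao & Gordon, 2019).

### 3.1. Reduction

**Algorithm 1** (Random-threshold reduction)

> **Input:** training examples and target rates $r_a$.
>
> 1. For each group $a$, set
> $$[l_a,u_a]=\begin{cases}\bigl[0,\ b_a/r_a\bigr]&\text{if } r_a\le b_a,\\[2pt] \bigl[(b_a-r_a)/(1-r_a),\ 1\bigr]&\text{if } r_a>b_a.\end{cases}$$
> 2. Draw $t_a$ uniformly from $[l_a,u_a]$, independently for each $a$.
> 3. Return $w_i=t_{A_i}$ if $Y_i=0$, and $w_i=1-t_{A_i}$ if $Y_i=1$.

The intervals depend on the data only through the base rates. The expected fraction of flipped labels is exactly $\Gamma$.

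**Theorem 1.** *For every family $\mathcal H$ with group intercepts, Algorithm 1 satisfies*
$$\mu_a(Q_{\mathcal H})=r_a\quad\text{for all }a,$$
$$\operatorname{err}(Q_{\mathcal H})\le\Gamma+\min\Bigl\{(K+1)\,\eta(1-\eta),\ \sqrt{\eta(1-\eta)}\Bigr\}.$$
*If $\mathcal H$ is a product of separate families, one for each group, then $K+1$ can be replaced by $2$.*

The theorem is proved in Appendix A. The idea is to view the optimal value of (1) as a function of one threshold $t_a$. Its slope is the amount by which the learner over-selects from group $a$. At $t_a=0$ accepting the whole group is free, and at $t_a=1$ rejecting it is free. The function therefore has the same value at both ends, so its slope averages to zero. The part of the interval outside $[0,1]$ moves the rate from $b_a$ to $r_a$.

As an illustration, take one group with $b=r=1/2$. Suppose the learner has only the two constant classifiers and one other, which accepts all the positives and a fifth of the negatives. That classifier has selection rate $3/5$ and is chosen when $t<5/6$. Otherwise everyone is rejected, so the average rate is $1/2$.

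When $\eta=0$, the error is optimal. For product families, the term $2\eta(1-\eta)$ has the form of the nearest-neighbor bound of Cover & Hart (1967).

**Example 1 (DP).** Set every $r_a$ equal to a $p$-weighted median of the base rates. Then $Q_{\mathcal H}$ satisfies DP. Since $\Gamma$ and $\eta$ are both at most $\operatorname{err}(Q_{\mathcal H}^\star)$, its error is at most $(K+2)\operatorname{err}(Q^\star_{\mathcal H})$. If the base rates are equal, the factor is $K+1$ and no label is flipped.

**Example 2 (Linear odds criteria).** The proof of Theorem 1 is unchanged if the examples carry positive base weights, which multiply the $w_i$. Given $\alpha\in(0,1)$, choose base weights, constant on each group–label pair, that preserve the $p_a$ and make every base rate equal to $\alpha$. Taking $r_a=\alpha$ gives
$$(1-\alpha)\,\mathrm{FPR}_a(Q_{\mathcal H})+\alpha\,\mathrm{TPR}_a(Q_{\mathcal H})=\alpha\quad\text{for all }a.$$
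The weighted error is at most $K+1$ times its minimum over $\mathcal H$. For $\alpha=\mathbb P[Y=1]$, the base weights are those of Kamiran & Calders (2012). Randomizing around their weights thus enforces one linear consequence of EO. This complements the observation of Agarwal et al. (2018) that those weights arise in the grid search for EO.

### 3.2. Error Analysis

Practical learners solve (1) only approximately. We say that a learner has *regret* $\nu$ if its value of the objective exceeds the minimum by at most $\nu$ in expectation, over $w$ and the learner's own randomness.

**Theorem 2.** *Let $\mathcal H$ have group intercepts. If Algorithm 1 is used with a learner of regret $\nu$, then the distribution $Q$ of its output satisfies*
$$|\mu_a(Q)-r_a|\le\sqrt{2\nu/p_a}\quad\text{for all }a,\qquad \operatorname{err}(Q)\le\Gamma+\sqrt{\eta(1-\eta)+2\nu}.$$

Fairness is a property of $Q$, and a single draw from $Q$ need not be fair. To obtain a fixed ensemble, the supplier can release $T$ independent weight vectors, and the user can mix the $T$ trained classifiers uniformly. The calls can run in parallel.

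The guarantees then pass to the population in the usual way. Suppose the examples are i.i.d., let $n_a=np_a$, and let $R_m(\mathcal H)$ be the worst-case Rademacher complexity on $m$ points. Put
$$\varepsilon(m)=2R_m(\mathcal H)+\frac2{\sqrt m}+\sqrt{\frac{\ln(2/\delta)}{2m}}.$$
Lemmas 5 and 6 of Agarwal et al. (2018) state that, uniformly over $Q$, the empirical and true errors differ by at most $\varepsilon(n)$, and the empirical and true rates in group $a$ differ by at most $\varepsilon(n_a)$. Each statement fails with probability at most $\delta$. By Hoeffding's inequality, using $T$ draws adds at most $\sqrt{\ln(2/\delta)/(2T)}$ to each of these $K+1$ deviations, again with failure probability at most $\delta$ each.

### 3.3. Grid Averaging

For two groups, it suffices that $\mathcal H$ can approximately recognize the groups. The features need not contain $A$. We assume $p_1=p_2=1/2$. This can be arranged with base weights, which leave selection rates unchanged and make all errors group-balanced.

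**Theorem 3.** *Let $K=2$, $p_1=p_2=1/2$ and $\gamma=b_1-b_2\ge0$. Draw $s$ uniformly from $[0,1+\gamma]$ and apply step 3 of Algorithm 1 with $t_1=s$ and $t_2=1-s$. Suppose each of $\mathbf 1\{A=1\}$ and $\mathbf 1\{A=2\}$ is predicted with error at most $\tau$ by some member of $\mathcal H$. Then*
$$|\mu_1(Q_{\mathcal H})-\mu_2(Q_{\mathcal H})|\le2\tau,\qquad \operatorname{err}(Q_{\mathcal H})\le\gamma/2+2\eta+4\gamma\tau.$$

The proof is in Appendix B. The term $\gamma/2$ is the value of $\Gamma$ for DP. The costs lie on the line used by the one-dimensional grid search of Agarwal et al. (2018, Section 3.4). When $\tau=0$, the uniform mixture of best responses along this segment is exactly fair, without any search.

## 4. Lower Bounds

Let $B(K,N)$ be a data set with $K$ groups, each containing $N$ positive and $N$ negative examples, all with distinct features. All base rates equal $1/2$, so $\Gamma=0$ for DP. We call a pre-processor *universally fair* if $Q_{\mathcal H}$ satisfies DP for every family with group intercepts.

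**Theorem 4.**

*(a) Let $N\ge9$ be a perfect square. Suppose a universally fair pre-processor for $B(K,N)$ satisfies $\operatorname{err}(Q_{\mathcal H})\le\kappa\operatorname{err}(Q^\star_{\mathcal H})$ for every family with group intercepts. Then*
$$\kappa\ge\frac{K+1}{1+(6K+2)/\sqrt N}\quad\text{if }K\ge3,\qquad \kappa\ge\frac2{1+6/N}\quad\text{if }K=2.$$

*(b) Let $K\ge2$ and $0<\epsilon\le1/9$. There is a data set $B(K',N)$ with $K'\le K$ such that, for every universally fair pre-processor, some family with group intercepts has*
$$\operatorname{err}(Q^\star_{\mathcal H})\le\epsilon\qquad\text{and}\qquad\operatorname{err}(Q_{\mathcal H})\ge\tfrac19\min\{K\epsilon,\sqrt\epsilon\}.$$

*(c) Let $K\ge3$ and $\kappa<K+1$. There are $\xi>0$ and arbitrarily large data sets, with $K$ groups and equal base rates, on which no pre-processor guarantees both*
$$\max_{a,a'}|\mu_a(Q_{\mathcal H})-\mu_{a'}(Q_{\mathcal H})|\le\xi\qquad\text{and}\qquad\operatorname{err}(Q_{\mathcal H})\le\kappa\operatorname{err}(Q^\star_{\mathcal H})+\xi$$
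*for every family with group intercepts.*

Together with Theorems 1 and 3, part (a) shows that the best approximation ratio on $B(K,N)$ tends to $2$ for two groups and to $K+1$ for three or more. Part (b) shows that both regimes of Theorem 1 are necessary. The lower bounds compare against the best *fair* classifier, while the upper bounds compare against the best unconstrained one. The interactive reduction comes arbitrarily close to $\operatorname{err}(Q^\star_{\mathcal H})$, so these results measure what is gained by observing the learner.

Our last theorem shows that the choice of criterion, the randomization, and a condition on the family are all needed. For $\theta\in[0,1]$, let $\ell_a=\theta(1-\mathrm{TPR}_a)+(1-\theta)\mathrm{FPR}_a$.

**Theorem 5.** *Fix a pre-processor for $B(2,N)$, and let $e_0$ be the expected fraction of negative weights. The following hold under a suitable tie-breaking rule.*

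*(a) Let $\theta\in[0,1]$ and $\epsilon=j/(2N)$ with $j\in\{1,\dots,N\}$. Some family with group intercepts contains an EO classifier of error $\epsilon$, yet has*
$$\ell_1(Q_{\mathcal H})-\ell_2(Q_{\mathcal H})\ge\epsilon\bigl(1-4\operatorname{err}(Q_{\mathcal H})\bigr)-4e_0.$$

*(b) If $w$ is deterministic, then some family with group intercepts has $|\mu_1(Q_{\mathcal H})-\mu_2(Q_{\mathcal H})|\ge1/2-2e_0$.*

*(c) If DP holds for every family containing the two constant classifiers, then one such family has $\operatorname{err}(Q^\star_{\mathcal H})\le1/n$ and $\operatorname{err}(Q_{\mathcal H})=1/2$.*

Theorems 4 and 5 are proved in Appendix C.

**Example 3 (EO and linear odds criteria).** A learner that can fit any labels errs on every example of negative weight, so a finite approximation ratio forces $e_0=0$. By Theorem 5(a), exact equality of $\ell_1$ and $\ell_2$ then forces error at least $1/4$ on a family that contains an EO classifier of error $1/(2N)$. This rules out EO. It also rules out every $(\alpha_0,\alpha_1)$ criterion with $\alpha_0\alpha_1\le0$, since each amounts to equalizing $\ell_a$ for some $\theta$.

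Example 2 covers the remaining criteria. Hence *the $(\alpha_0,\alpha_1)$ criterion can be enforced for all families with group intercepts, with an approximation ratio depending only on the criterion and the group–label proportions, if and only if $\alpha_0\alpha_1>0$.*

## 5. Conclusion

We showed that a supplier of data can fix the expected selection rates of every cost-sensitive learner with group intercepts by drawing one random threshold per group. We determined the worst-case cost in accuracy and the linear odds criteria to which the method extends.

Our results are theoretical, and learners that minimize a surrogate loss are covered only through their cost-sensitive regret. We leave open the best constant in the $\sqrt\eta$ regime, the case of more than two labels, and the case of overlapping groups whose intersections have no intercepts of their own.

## A. Proofs of Theorems 1 and 2

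Define
$$\mathrm{FP}_a(h)=\mathbb P[A=a,Y=0,h(X)=1],\qquad \mathrm{FN}_a(h)=\mathbb P[A=a,Y=1,h(X)=0],$$
$$d_a(h)=\mathrm{FP}_a(h)-\mathrm{FN}_a(h)=p_a\bigl(\mu_a(h)-b_a\bigr).$$
For $S\subseteq\mathcal A$, let $\operatorname{err}_S=\sum_{a\in S}(\mathrm{FP}_a+\mathrm{FN}_a)$ and
$$L_S(h,t)=\sum_{a\in S}\bigl[t_a\mathrm{FP}_a(h)+(1-t_a)\mathrm{FN}_a(h)\bigr]=\tfrac12\operatorname{err}_S(h)+\sum_{a\in S}\bigl(t_a-\tfrac12\bigr)d_a(h).\tag{2}$$
The learner's objective (1) is $L_{\mathcal A}$. Let $g_S(t)=\min_{h\in\mathcal H}L_S(h,t)$, and let $G(S)$ be the mean of $g_S$ over $[0,1]^S$. All terms of the first sum in (2) are nonnegative on this cube, so $0\le G(S)\le G(\mathcal A)$. Throughout this appendix, $\mathcal H$ has group intercepts.

We first compute the rates and the error when the thresholds lie in $[0,1]$.

**Lemma 1 (Averaging identities).** *Let $t$ be uniform on $[0,1]^S$, and let $h_t$ minimize $L_S(\cdot,t)$. Then $\mathbb E\,d_a(h_t)=0$ for all $a\in S$, and*
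$$\mathbb E\operatorname{err}_S(h_t)=2G(S)+2\sum_{a\in S}\bigl[G(S)-G(S\setminus\{a\})\bigr].$$

*Proof.* Fix $a\in S$ and the other thresholds, and let $\phi(s)$ be the value of $g_S$ at $t_a=s$. There are finitely many ways to label the examples, so $\phi$ is a minimum of finitely many affine functions. Wherever $\phi$ is differentiable, every minimizer $h$ has $d_a(h)=\phi'(s)$.

At $s=0$, group $a$ contributes $\mathrm{FN}_a\ge0$. Overriding with ones removes this contribution without affecting the other groups. At $s=1$, the same is true of $\mathrm{FP}_a$ and overriding with zeros. Hence $\phi(0)=\phi(1)=g_{S\setminus\{a\}}(t)$. It follows that
$$\int_0^1\phi'(s)\,ds=0,\qquad\int_0^1\bigl(s-\tfrac12\bigr)\phi'(s)\,ds=g_{S\setminus\{a\}}(t)-\int_0^1\phi(s)\,ds.$$
Averaging over the other thresholds gives $\mathbb E\,d_a(h_t)=0$ and $\mathbb E[(t_a-\frac12)d_a(h_t)]=G(S\setminus\{a\})-G(S)$. Substituting into the expectation of (2) proves the lemma. ∎

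**Lemma 2 (Average optimal cost).** $G(\mathcal A)\le\eta(1-\eta)/2$.

*Proof.* Let $h^\circ\in\mathcal H$ have error $\eta$. Split each group into at most two nonempty parts according to the prediction of $h^\circ$. Let part $v$ have mass $\pi_v$ and a fraction $q_v$ of positives.

No override improves $h^\circ$. Therefore $q_v\ge1/2$ where $h^\circ=1$, and $q_v\le1/2$ where $h^\circ=0$. In particular, $\eta=\sum_v\pi_v\min\{q_v,1-q_v\}$.

Given $t$, accept a part $v$ of group $a$ exactly when $q_v>t_a$. On each group this rule is either $h^\circ$ or a constant, so it is realized in $\mathcal H$. Its mean cost on part $v$ is
$$\pi_v\left(\int_0^{q_v}s(1-q_v)\,ds+\int_{q_v}^1(1-s)q_v\,ds\right)=\tfrac12\pi_vq_v(1-q_v).$$
The function $x(1-x)$ is concave and symmetric about $1/2$. Jensen's inequality thus gives $\sum_v\pi_vq_v(1-q_v)\le\eta(1-\eta)$. ∎

*Proof of Theorem 1.* Predicting $1$ instead of $0$ on example $i$ changes the objective by $(t_{A_i}-Y_i)/n$. Since overrides are available, every minimizer rejects all of group $a$ when $t_a>1$ and accepts all of it when $t_a<0$.

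Let $S=\{a:t_a\in[0,1]\}$. The learner's output also minimizes $L_S$, because any competitor can be overridden to agree with it outside $S$. Conditional on $S$ and the thresholds outside $S$, the remaining thresholds are uniform on $[0,1]^S$. By Lemma 1, each group $a\in S$ then has mean selection rate $b_a$.

If $r_a\le b_a$, then $a\in S$ with probability $r_a/b_a$, and otherwise the group is rejected. Its selection rate is therefore $r_a$. The rejections contribute expected error $(1-r_a/b_a)p_ab_a=p_a(b_a-r_a)$.

If $r_a>b_a$, then $a\in S$ with probability $(1-r_a)/(1-b_a)$, and otherwise the group is accepted. Its rejection rate is therefore $1-r_a$, and the acceptances contribute expected error $p_a(r_a-b_a)$.

The groups outside $S$ thus contribute exactly $\Gamma$. Their misclassified examples are exactly those with negative weight, so $\Gamma$ is also the expected fraction of flipped labels. By Lemmas 1 and 2, the groups in $S$ contribute at most
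$$2(|S|+1)G(S)\le(K+1)\eta(1-\eta).$$
For a product family, $G$ is additive over groups, so Lemma 1 gives $4G(S)\le2\eta(1-\eta)$ instead. The square-root bound is the case $\nu=0$ of Theorem 2, which we prove next. ∎

*Proof of Theorem 2.* We begin with the error. Let $h$ be the learner's output, $I$ an independent uniform index, and $W=w_I$. We have seen that $\mathbb P[W<0]=\Gamma$. Each $w_i$ is uniform on an interval of length at least $1$, so $W$ has density at most $1$.

Let $\mathcal E$ be the event that $W\ge0$ and $h(X_I)\ne Y_I$, and let $e=\mathbb P[\mathcal E]$. Then $\operatorname{err}(Q)\le\Gamma+e$, and
$$\mathbb E[W\mathbf 1_{\mathcal E}]=\int_0^\infty\mathbb P[\mathcal E,\,W>x]\,dx\ge\int_0^e(e-x)\,dx=e^2/2.$$
Let $\tilde Y_i$ be the label after flipping. The objective (1) differs from $\frac1n\sum_i|w_i|\mathbf 1\{h(X_i)\ne\tilde Y_i\}$ by a term independent of $h$. The latter has minimum $g_S(t)$, because $\tilde Y$ is constant on each group outside $S$. Its expectation at the learner's output is at least $\mathbb E[W\mathbf 1_{\mathcal E}]$. Lemma 2 now gives $e^2/2\le\eta(1-\eta)/2+\nu$, as required.

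For the selection rates, fix a group $a$ and the other thresholds, and drop the subscript $a$ from $p,b,r,l,u$. For $s\in\mathbb R$, define
$$\psi(s)=\min_{h\in\mathcal H}\Bigl[L_{\mathcal A}(h,t)\big|_{t_a=s}-p(r-b)s\Bigr].$$
The bracket is affine in $s$, with slope $p(\mu_a(h)-r)$. Let $C=g_{\mathcal A\setminus\{a\}}(t)$. The two overrides of group $a$ show that
$$\psi(s)\le C+p(1-r)s,\qquad\psi(s)\le C+p(b-rs).$$
The first bound is an equality for $s\le0$, and the second for $s\ge1$, since the override is then a cheapest prediction on every example of the group.

The endpoints in Algorithm 1 satisfy $l\le0$, $u\ge1$ and $(1-r)l=b-ru$. Consequently, $\psi(u+y)-\psi(l+y)$ is at least $-py$ for $y\ge0$ and at most $-py$ for $y\le0$. For every real $x$, therefore,
$$\int_l^u\bigl[\psi(s+x)-\psi(s)\bigr]ds=\int_0^x\bigl[\psi(u+y)-\psi(l+y)\bigr]dy\ge-px^2/2.$$
If $h$ is suboptimal by $\rho$ at $s$, then $\psi(s+x)-\psi(s)\le\rho+xp(\mu_a(h)-r)$. Taking expectations over all the randomness, and using $u-l\ge1$, yields
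$$-px^2/2\le\nu+xp\bigl(\mu_a(Q)-r\bigr).$$
The choice $x=r-\mu_a(Q)$ gives $p(\mu_a(Q)-r)^2/2\le\nu$. ∎

## B. Proof of Theorem 3

Let $u=1+\gamma$. By (2), the objective is
$$\tfrac12\operatorname{err}(h)+\tfrac12\bigl(s-\tfrac12\bigr)\bigl(\mu_1(h)-\mu_2(h)-\gamma\bigr).$$
Let $\phi(s)$ be its minimum over $\mathcal H$. For all but finitely many $s$, every minimizer satisfies
$$\mu_1-\mu_2=\gamma+2\phi'(s),\qquad\operatorname{err}=2\phi(s)-(2s-1)\phi'(s).\tag{3}$$
The same identities hold for $\phi_0$, the minimum over all $2^n$ assignments of predictions to the examples.

The unrestricted minimizer predicts $Y$ for $0<s<1$, with $\mu_1-\mu_2=\gamma$ and no error. It predicts $\mathbf 1\{A=2\}$ for $s>1$, with $\mu_1-\mu_2=-1$ and error $u/2$. Averaged over $[0,u]$, it has no disparity and has error $\gamma/2$.

Put $\chi=\phi-\phi_0\ge0$. Subtracting the two versions of (3) and integrating gives
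$$\mu_1(Q_{\mathcal H})-\mu_2(Q_{\mathcal H})=\frac2u\bigl(\chi(u)-\chi(0)\bigr),$$
$$\operatorname{err}(Q_{\mathcal H})=\frac\gamma2+\frac1u\left(4\int_0^u\chi(s)\,ds-(2u-1)\chi(u)-\chi(0)\right).$$
At $s=0$, the rule $\mathbf 1\{A=1\}$ is an unrestricted minimizer and $|w_i|\le1$, so $\chi(0)\le\tau$. For $s\in[1,u]$, the rule $\mathbf 1\{A=2\}$ is an unrestricted minimizer and $|w_i|\le u$, so $\chi(s)\le u\tau$. On $[0,1]$ we have $\phi_0=0$, and comparison with a classifier of error $\eta$ gives $\int_0^1\chi\le\eta/2$. Both claims follow. ∎

## C. Proofs of Theorems 4 and 5

On $B(K,N)$, we identify a classifier with its set of mistakes $M\subseteq\{1,\dots,n\}$. The learner returns the *lightest* set in its family, that is, the one minimizing $\sum_{i\in M}w_i$. An override leaves exactly $N$ mistakes in the overridden group.

We break ties in favor of the smaller value of $\sum_{i\in M}2^{-i}$. This is equivalent to adding a sufficiently small positive multiple of $(2^{-i})_i$ to $w$, so we may assume that all sets have distinct weights. We call a group *free* in a family if its predictions can be chosen arbitrarily, independently of the rest. On a free group, the learner errs exactly on the examples of negative weight.

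A *cell* $c=(a,y)$ is the set of examples with attribute $a$ and label $y$. Write $\bar c=(a,1-y)$ and
$$D_c(M)=|M\cap c|-|M\cap\bar c|.$$
A random set $M$ satisfies DP if and only if $\mathbb E\,D_{(a,0)}(M)$ is the same for all $a$.

Let $\mathcal C$ consist of the $2k$ cells of some $k$ groups. Fix two distinct examples $i_c,j_c$ in each cell. For $c,c'\in\mathcal C$, define
$$f_c=\{i_c,j_{\bar c}\},\qquad F_{c,c'}=\bigl\{\{i,j\}:\ i\in\{i_c,i_{c'}\},\ j\in\{j_{\bar c},j_{c'}\}\bigr\}.$$
The classifier $f_c$ makes two mistakes and satisfies DP. The collection $F_{c,c'}$ contains $f_c$ and lets the learner move either mistake to cell $c'$. We first show that no choice of weights prevents such moves on average.

**Lemma 3 (Exchange identity).** *Let $s_{c,c'}$ be the value of $D_{c'}$ on the lightest member of $F_{c,c'}$. For every $w$, we have $\sum_{c,c'\in\mathcal C}s_{c,c'}=4k^2$.*

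*Proof.* The examples $i$ and $j$ are chosen separately, and $D_{c'}$ is additive. Consider the contribution of $i$, the lighter of $i_c$ and $i_{c'}$.

- Each of the $2k$ pairs with $c=c'$ contributes $1$.
- The pairs $(c,\bar c)$ and $(\bar c,c)$ contribute $1$ and $-1$, in some order.
- For each of the $2k(k-1)$ unordered pairs of cells in different groups, the two orders contribute $1$ and $0$.

The total is $2k^2$. Replacing $c$ by $\bar c$ shows that the total for $j$ is the same. ∎

A fair pre-processor must offset this imbalance by sometimes steering the learner to a classifier with many mistakes. The next lemma shows that those mistakes persist when the moves are no longer offered. It uses the regularity property of random choice (Block & Marschak, 1960): an option that wins among many alternatives also wins among fewer.

**Lemma 4 (Cost of compensation).** *For each $c\in\mathcal C$, let $Z_c$ be a collection of subsets of the $k$ groups, each of size at least $3$. Let $M_c$ be the lightest member of $\{f_c\}\cup Z_c$, and let $M_{c,c'}$ be the lightest member of $F_{c,c'}\cup Z_c$. Suppose that, for all $c$,*
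$$\mathbb P[M_c\in Z_c]\le\pi,\qquad\sum_{c'\in\mathcal C}\mathbb E\,D_{c'}(M_{c,c'})\le\zeta.$$
*Then $\max_c\mathbb E|M_c|\ge2k+2-(4k+2)\pi-\zeta$.*

*Proof.* If $M_{c,c'}\notin Z_c$, then $D_{c'}(M_{c,c'})=s_{c,c'}$. Otherwise $M_{c,c'}$ is also the lightest member of the smaller collection, so it equals $M_c$. Since $s_{c,c'}\le2$, in both cases
$$D_{c'}(M_{c,c'})\ge s_{c,c'}-\bigl(2+|M_c\cap\overline{c'}|\bigr)\mathbf 1\{M_c\in Z_c\}.$$
We sum over $c'$ and use the fact that $|M_c|=2$ when $M_c\notin Z_c$. This gives
$$\sum_{c'}D_{c'}(M_{c,c'})\ge\sum_{c'}s_{c,c'}+2-|M_c|-(4k+2)\mathbf 1\{M_c\in Z_c\}.$$
Now take expectations, average over the $2k$ cells $c$, and apply Lemma 3. ∎

*Proof of Theorem 4(b), and of 4(a) for $K=2$.* Consider $B(K,N)$ with $N\ge3$. Let $\mathcal C$ consist of the cells of the first $k=K-1$ groups. For every $c$, let $Z_c$ contain all subsets of these groups that have at least $N$ elements in some one group. Extend the collections in Lemma 4 to families by making group $K$ free. These families have group intercepts, because overriding one of the first $k$ groups leads into $Z_c$.

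The learner's mistakes on group $K$ are the same in all these families. By DP, there is therefore a single number $z$ such that $\mathbb E\,D_{(a,0)}=z$ and $\mathbb E\,D_{(a,1)}=-z$, for every $a$ and in each family. We may thus take $\zeta=0$.

Let $\Phi=\max_c\mathbb E|M_c|$. By Markov's inequality, we may take $\pi=\Phi/N$. Lemma 4 then gives $\Phi\ge2K-(4K-2)\Phi/N$. Since $n=2KN$, one of the families satisfies
$$\operatorname{err}(Q^\star_{\mathcal H})\le\frac1{KN},\qquad\operatorname{err}(Q_{\mathcal H})\ge\frac{\Phi}{2KN}\ge\frac1{N+4K-2}.\tag{4}$$
For $K=2$, this proves part (a).

For part (b), apply (4) with $K'=\min\{K,\lfloor\epsilon^{-1/2}\rfloor\}$ groups and $N=\lceil1/(K'\epsilon)\rceil$. Then $1/(K'N)\le\epsilon$. Because $1/(K'\epsilon)\ge\epsilon^{-1/2}\ge\max\{3,K'\}$, we have
$$\max\{3,K'\}\le N\le\frac4{3K'\epsilon},\qquad K'\ge\tfrac34\min\{K,\epsilon^{-1/2}\}.$$
The error is therefore at least $1/(5N)\ge\frac9{80}\min\{K\epsilon,\sqrt\epsilon\}$, and $9/80>1/9$. ∎

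The preceding proof sets one group aside as a reference. To obtain the sharp constant, we must force mistakes in all $K$ groups.

*Proof of Theorem 4(a) for $K\ge3$.* The family of all classifiers contains a perfect fair one. The accuracy guarantee therefore implies that all weights are positive almost surely.

Let $m=\sqrt N\ge3$, and let $\mathcal C$ contain all cells, so that $k=K$. For a cell $c$ in group $a$, let $Z_c$ contain the sets with at least $m$ elements in group $a$ or at least $N$ elements in some other group. Any family containing $Z_c$ has group intercepts. If it also contains $f_c$, the learner makes at most $2\kappa$ mistakes in expectation. We may thus take $\pi=2\kappa/m$.

It remains to bound $\zeta$. Fix $c'$, and choose a group $z$ that contains neither $c$ nor $c'$. Let $M=M_{c,c'}$, and let $M'$ be the lightest member of $F_{c,c'}\cup Z_c$ that is disjoint from group $z$.

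Consider the family obtained from the members disjoint from $z$ by making $z$ free. It has group intercepts, and because the weights are positive, its lightest member is $M'$. As $M'$ makes no mistakes in group $z$, DP gives $\mathbb E\,D_c(M')=0$.

Positivity also implies that each of $M$ and $M'$ has one of three forms:

- a member of $F_{c,c'}$;
- exactly $m$ examples of group $a$;
- exactly $N$ examples of one other group.

If $M\ne M'$, then $M$ meets group $z$ and so consists of $N$ examples of that group. This happens with probability at most $2\kappa/N$. When it does, $D_c(M)=0$ and $|D_c(M')|\le m$. Hence
$$|\mathbb E\,D_c(M)|\le\frac{2\kappa m}N=\frac{2\kappa}m.$$
DP for the family $F_{c,c'}\cup Z_c$ gives $|\mathbb E\,D_{c'}(M)|=|\mathbb E\,D_c(M)|$. Summing over the $2K$ cells $c'$, we may take $\zeta=4K\kappa/m$. Lemma 4 now yields
$$2\kappa\ge2K+2-\frac{(12K+4)\kappa}m,$$
which rearranges to the claim. ∎

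*Proof of Theorem 4(c).* Choose $N$ so that part (a) excludes $\kappa$. On $B(K,N)$, a pre-processor matters only through the distribution of the strict order it induces on mistake sets. Finitely many orders are possible, so these distributions form a compact simplex.

Consider the maximum, over the finitely many families with group intercepts, of the largest gap in selection rates and of $\operatorname{err}(Q_{\mathcal H})-\kappa\operatorname{err}(Q^\star_{\mathcal H})$. This is a continuous function on the simplex, and by part (a) it is positive everywhere. Let $\xi$ be half of its minimum.

To obtain larger data sets, repeat every example the same number of times. Summing the weights of the copies turns any pre-processor for the larger data set into one for $B(K,N)$ with the same rates and errors. ∎

*Proof of Theorem 5.* Here $n=4N$. If group 2 is free, the learner makes at most $4Ne_0$ mistakes on it in expectation.

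(a) By exchanging the labels, assume $\theta\ge1/2$. Let group 2 be free. On group 1, allow every classifier with at least $j$ false negatives, together with the classifier that accepts everyone. This family has group intercepts. It contains a classifier with $j$ false negatives in each group and no false positives, which satisfies EO and has error $\epsilon$.

Let $q$ be the probability that all of group 1 is accepted. Then $q\le4\operatorname{err}(Q_{\mathcal H})$ and $\ell_1\ge\theta(1-q)j/N\ge(1-q)\epsilon$, while $\ell_2\le4e_0$.

(b) Allow only the two constants on group 1, and let group 2 be free. Then $\mu_1\in\{0,1\}$, while $|\mu_2-1/2|\le2e_0$.

(c) Let $i$ and $i'$ be a positive and a negative example of group 1. The classifier $\{i\}$ violates DP, and the constants satisfy it. In the family consisting of these three, $\{i\}$ must therefore be chosen with probability zero. Thus some constant is almost surely lighter than $\{i\}$, and likewise for $\{i'\}$.

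In the family consisting of $\{i\}$, $\{i'\}$ and the constants, the learner consequently returns a constant almost surely and has error $1/2$. The equal mixture of $\{i\}$ and $\{i'\}$ satisfies DP and has error $1/n$. ∎
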